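# Optimal Excess Risk for Logistic Regression and Log-Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess log-loss of logistic regression up to a universal constant. With $n\ge d\ge3$ samples, covariates of norm at most $R$, and a comparator of norm at most $B\ge\sqrt d/R$, it is
$$\frac dn\log\Big(2+\min\Big\{\frac{BR}{\sqrt d},\frac nd\Big\}\Big).$$
No assumption is made on the distribution of the labels. The rate is attained by a method called LoNML, which applies to every log-linear model with finitely many labels. For integer features of $\ell_1$-diameter $s$, its excess risk is $O(d\log(1+s)/n)$ with no norm bound, and this is optimal even for binary features. The same analysis gives a finite-sample Wilks bound without regularity conditions.

## 1 INTRODUCTION

Log-linear models are a standard way to attach probabilities to discrete outcomes. They include logistic and softmax regression, maximum entropy models, the Bradley–Terry model, and rank-one models for incomplete tables (Goodman, 1968). For a fixed, well-specified model with $d$ parameters, maximum likelihood has asymptotic excess log-loss $d/(2n)$.

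Guarantees that are uniform over distributions are harder to obtain. Consider logistic regression with covariates of norm at most $R$ and parameters of norm at most $B$. Predictors inside the model cannot have excess risk $\mathrm{poly}(BR)/n$ (Hazan et al., 2014). Predictors outside it can: Bayesian mixtures achieve $O(d\log(BRn)/n)$ (Kakade and Ng, 2004; Foster et al., 2018), and transductive priors achieve $O(d\log n/n)$ without a norm bound (Qian et al., 2024). These bounds come from online regret, where the factor $\log n$ is unavoidable (Shamir, 2020). Mourtada and Gaïffas (2022) remove that factor and obtain $O((d+B^2R^2)/n)$.

Each of these bounds therefore pays either a logarithm of $n$ or a power of $BR$. To our knowledge, the minimax rate has remained open. The likelihood ratio statistic raises a similar question. Its worst-case order in logistic regression is $d\log(en/d)$ (Chardon et al., 2026), although it is $O(d)$ for a multinomial (Agrawal, 2020). The logarithm also appears in the Hellinger bounds of Baraud and Chen (2020). For pairwise comparisons, the $d/n$ bounds of Shah et al. (2016) have constants exponential in the range of the scores.

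We control both problems by one quantity, the Shtarkov sum localized in Hellinger distance. The main difficulty is misspecification, under which a fitted model can be far from the best one. We use the fact that a model fitted to a second block of data is equally far in expectation. It gains likelihood in proportion to that distance, and the gain pays for the error of the first fit. We call the resulting method *LoNML* (Localized Normalized Maximum Likelihood).

The paper makes three contributions.

- We prove excess risk $O(d\log(2+BR/\sqrt d)/n)$ under a norm bound, and $O(d\log(1+s)/n)$ for integer features with no norm bound. Both hold for every data distribution.
- We bound the likelihood ratio statistic by the same complexities. In particular, it is $O(d)$ in the Bradley–Terry model for every comparison graph and all scores.
- We prove matching lower bounds for logistic regression.

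### 1.1 Notations and problem setup

Let $\mathcal X$ be a measurable space and $\mathcal Y$ a finite set. We are given measurable features $\phi(x,y)\in\mathbb R^d$, measurable weights $\nu(x,y)\ge0$, and a nonempty convex set $\Theta\subseteq\mathbb R^d$. The set of admissible labels $\mathcal Y(x)=\{y:\nu(x,y)>0\}$ is nonempty. For $\theta\in\mathbb R^d$, put
$$p_\theta(y\mid x)\propto\nu(x,y)\,e^{\theta\cdot\phi(x,y)}.$$
Logistic regression has $\mathcal Y=\{0,1\}$, $\nu=1$ and $\phi(x,y)=yx$. We consider two alternative conditions, each required for all $x$ and all $y,y'\in\mathcal Y(x)$.

- **(N)** $\|\theta\|_2\le B$ on $\Theta$, and $\|\phi(x,y)-\phi(x,y')\|_2\le R$.
- **(I)** $\phi(x,y)\in\mathbb Z^d$, and $\|\phi(x,y)-\phi(x,y')\|_1\le s$ for an integer $s\ge1$.

Condition (I) holds with $s=2$ for the Bradley–Terry and Rasch models, and for multinomial logit choice over arbitrary choice sets. It holds with $s=4$ for rank-one tables with any pattern of missing cells, and with $s=d$ for all binary features.

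We write $h^2(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, so that $\mathrm{KL}\ge2h^2$. When covariates $x_1,\dots,x_m$ are fixed, $p_\theta$ also denotes the product law on $\prod_i\mathcal Y(x_i)$. For product laws on this set, $H^2(p,q)=\sum_ih^2(p_i,q_i)$, and $H$ is a metric. Inside $H$ we abbreviate $p_\theta$ to $\theta$.

**Prediction.** We observe $n$ independent pairs from an arbitrary law of $(X,Y)$ and output a conditional distribution $\hat p$, which need not belong to the model. With $\mathcal R(p)=\mathbb E[-\log p(Y\mid X)]$, its excess risk is $\mathbb E\mathcal R(\hat p)-\inf_{\theta\in\Theta}\mathcal R(p_\theta)$. We assume that the infimum is finite, so labels are almost surely admissible.

**Likelihood ratio.** The covariates $x_1,\dots,x_n$ are fixed, and $Y\sim p_{\theta^*}$ for some $\theta^*\in\Theta$. The statistic is
$$L=\sup_{\theta\in\Theta}\log\frac{p_\theta(Y)}{p_{\theta^*}(Y)}.$$

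## 2 THE LONML METHOD

Section 2.1 states the upper bounds and prepares three tools. Section 2.2 builds the predictor, and Section 2.3 treats the likelihood ratio.

### 2.1 Excess risk and the local Shtarkov sum

**Definition 1 (local complexity).** For fixed covariates and a product law $q$ on the admissible labels, let
$$Z(q)=\sum_y\ \sup_{\theta\in\Theta}\ p_\theta(y)\,e^{-H^2(\theta,q)/2}.$$
Let $\Gamma_n$ be the least number $\Gamma\ge1$ such that $Z(q)\le e^\Gamma$ for all sequences of at most $n$ covariates and all $q$.

**Theorem 1 (excess risk).** *For every $n\ge2$ and every law of $(X,Y)$, the excess risk of LoNML is at most $24\,\Gamma_n/n$.*

**Theorem 2 (bounds on the local complexity).**

*(a) Under (N), $\Gamma_n\le d\log\big(6300(1+BR/\sqrt d)\big)$.*

*(b) Under (I), $\Gamma_n\le3d\log(33s)$.*

*(c) In logistic regression with $n\ge d$, $\Gamma_n\le d\log(en/d)$.*

The bounds in (a) and (b) do not depend on $n$. Part (c) needs no localization, and bounds of this kind are known (Qian et al., 2024; Chardon et al., 2026). Theorem 2 is proved in the appendix. We derive Theorem 1 here because its proof also constructs the method.

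#### 2.1.1 Localized normalized maximum likelihood

Define a distribution on label sequences by
$$N_q(y)=Z(q)^{-1}\sup_{\theta\in\Theta}p_\theta(y)e^{-H^2(\theta,q)/2}.$$
This is the distribution of Shtarkov (1987) with a luckiness function in the sense of Grünwald (2007). Grünwald and Mehta (2019) relate such weighted sums to excess risk under a central condition. For all $\theta\in\Theta$ and all $y$,
$$N_q(y)\ge p_\theta(y)\exp\big(-\Gamma_n-\tfrac12H^2(\theta,q)\big).\tag{1}$$

#### 2.1.2 From blocks to single predictions

A *block rule* takes a sample $D$ and $m$ new covariates. It returns a distribution $Q$ on their labels, positive on all admissible sequences. The following conversion is standard, and its transductive form is used by Qian et al. (2024).

**Proposition 1 (conversion).** *Let $(X'_t,Y'_t)_{t\le m}$ be further pairs, independent of $D$. From these pairs and $D$, one can build a predictor with*
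$$\mathbb E\mathcal R(\hat p)\le\tfrac1m\,\mathbb E[-\log Q(Y'\mid D,X')].$$

*Proof.* Given a test covariate $x$, replace $X'_t$ by $x$ and take the $Q$-conditional law of the $t$th label given $Y'_1,\dots,Y'_{t-1}$. Let $\hat p(\cdot\mid x)$ be the average of these laws over $t$. The $t$th law does not use $(X'_t,Y'_t)$, so this pair can be exchanged with the test pair. Convexity of $-\log$ and the chain rule give the claim. $\square$

#### 2.1.3 Distance implies a gain in likelihood

Call $\hat\theta\in\Theta$ an *$\eta$-maximizer* if its log-likelihood is within $\eta$ of the supremum over $\Theta$.

**Proposition 2 (gain).** *For any admissible labels $y$, any $\eta$-maximizer $\hat\theta$, and any $\theta^*\in\Theta$,*
$$\log\frac{p_{\hat\theta}(y)}{p_{\theta^*}(y)}\ge2H^2(\hat\theta,\theta^*)-2\eta.$$

*Proof.* The midpoint $\bar\theta$ of $\hat\theta$ and $\theta^*$ belongs to $\Theta$. Let $h_i$ be the Hellinger distance between $p_{\hat\theta}$ and $p_{\theta^*}$ at $x_i$. At this covariate, $p_{\bar\theta}=\sqrt{p_{\hat\theta}p_{\theta^*}}/(1-h_i^2)$. Hence
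$$\log p_{\hat\theta}(y)+\eta\ge\log p_{\bar\theta}(y)\ge\tfrac12\log p_{\hat\theta}(y)+\tfrac12\log p_{\theta^*}(y)+H^2(\hat\theta,\theta^*).\qquad\square$$

From now on, *the fit* to a block is the first $1$-maximizer in a fixed dense sequence of $\Theta$. It exists by continuity. Suprema can be taken over the same sequence, so all our constructions are measurable.

### 2.2 Construction of the predictor

#### 2.2.1 Well-specified data

We define rules $\hat q_m$ for $m=1,2,4,\dots$, where $\hat q_m$ uses $m$ pairs. Let $\hat q_1$ be any fixed member of the model. To obtain $\hat q_{2m}$, compute $\hat q_m$ from the first $m$ pairs. Use the block rule $N_q$, where $q$ is the product of the predictions of $\hat q_m$ at the new covariates. Convert this rule by Proposition 1 with the other $m$ pairs.

**Proposition 3 (well-specified rate).** *Suppose that $Y\mid X\sim p_{\theta^*}$ with $\theta^*\in\Theta$. For any law of $X$ and any power of two $m\le n$,*
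$$b_m:=m\,\mathbb E\,h^2\big(p_{\theta^*}(\cdot\mid X),\hat q_m(\cdot\mid X)\big)\le2\Gamma_n.$$

*Proof.* By (1) and Proposition 1, the expected KL divergence from $p_{\theta^*}$ to $\hat q_{2m}$ is at most $(\Gamma_n+b_m/2)/m$. Since $\mathrm{KL}\ge2h^2$, we get $b_{2m}\le\Gamma_n+b_m/2$. Induction from $b_1\le1$ finishes the proof. $\square$

#### 2.2.2 General data

Under misspecification, we would like to run $\hat q_m$ on labels drawn from the best member of the model. These labels are unavailable, so we average over all possible ones. Enumerating labelings is a familiar reduction from agnostic to realizable learning (Hopkins et al., 2022). Here the labelings are weighted by a localized distribution.

> **Algorithm 1: LoNML**
>
> 1. Let $m$ be the power of two in $(n/4,n/2]$. Take disjoint blocks $(X_i,Y_i)_{i\le m}$ and $(X'_i,Y'_i)_{i\le m}$.
> 2. Let $\hat\theta$ be the fit to the first block. Put $N^0=N_{p_{\hat\theta}}$ on the covariates of that block.
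> 3. For each admissible sequence $\tilde y$, run $\hat q_m$ on $(X_i,\tilde y_i)_{i\le m}$. Let $q^{\tilde y}$ be the product of its predictions at $m$ new covariates.
> 4. Form the block rule $Q=\sum_{\tilde y}N^0(\tilde y)\,N_{q^{\tilde y}}$.
> 5. Convert $Q$ by Proposition 1, using the second block.

*Proof of Theorem 1.* Fix any $\theta^*\in\Theta$ of finite risk, and write $\Gamma=\Gamma_n$. Let $H_1$ and $H_2$ be the distances on the two blocks. Let $\theta'$ be the fit to the second block, which is used only in the analysis. Put
$$A=H_1^2(\hat\theta,\theta^*),\qquad A'=H_2^2(\theta',\theta^*).$$
These variables are bounded by $m$ and have the same distribution.

On the first block, (1) gives
$$N^0(\tilde y)\ge p_{\theta^*}(\tilde y)\,e^{-\Gamma-A/2}.$$
On the second block, apply (1) at $\theta'$, then the triangle inequality, and then Proposition 2:
$$\begin{aligned}
N_{q^{\tilde y}}(Y')&\ge p_{\theta'}(Y')\exp\big(-\Gamma-A'-H_2^2(\theta^*,q^{\tilde y})\big)\\
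&\ge p_{\theta^*}(Y')\exp\big(-\Gamma-2+A'-H_2^2(\theta^*,q^{\tilde y})\big).
\end{aligned}$$
Multiply the two bounds, sum over $\tilde y$, and use Jensen's inequality:
$$\log\frac{p_{\theta^*}(Y')}{Q(Y')}\le2\Gamma+2+\frac A2-A'+\sum_{\tilde y}p_{\theta^*}(\tilde y)\,H_2^2(\theta^*,q^{\tilde y}).$$

The term $A/2-A'$ has nonpositive mean. In the last term, $\hat q_m$ is trained on labels drawn from $p_{\theta^*}$ and evaluated at $m$ independent covariates. Its mean is at most $2\Gamma$ by Proposition 3. Proposition 1 now gives
$$\mathbb E\mathcal R(\hat p)-\mathcal R(p_{\theta^*})\le\frac{4\Gamma+2}m\le\frac{24\Gamma}n.\qquad\square$$

### 2.3 The likelihood ratio and maximum likelihood

**Theorem 3 (finite-sample Wilks bound).** *For all fixed covariates and all $\theta^*\in\Theta$, we have $\mathbb Ee^{3L/4}\le e^{\Gamma_n}$. Hence, with probability at least $1-e^{-t}$,*
$$L\le\tfrac43(\Gamma_n+t),$$
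*and every $\eta$-maximizer satisfies $H^2(\hat\theta,\theta^*)\le\frac23(\Gamma_n+t)+\eta$.*

*Proof.* By Proposition 2, an $\eta$-maximizer has $H^2(\hat\theta,\theta^*)\le L/2+\eta$. Letting $\eta\to0$ gives
$$\sup_{\theta\in\Theta}\frac{p_\theta(Y)}{p_{\theta^*}(Y)}e^{-H^2(\theta,\theta^*)/2}\ge e^{3L/4}.$$
The left side has expectation $Z(p_{\theta^*})$. Markov's inequality completes the proof. $\square$

For Bradley–Terry, Rasch, multinomial logit choice, and rank-one incomplete tables, this gives $L=O(d+t)$. Ordinary maximum likelihood then has average squared Hellinger error $O((d+t)/n)$ on the design. No connectivity, spectral gap, or bound on the parameters is needed.

## 3 OPTIMALITY

We consider logistic regression in three settings, each with a size parameter $K\ge1$.

| Setting | Covariates | Parameters | $K$ |
|---|---|---|---|
| (i) | $\lVert x\rVert_2\le R$ | $\lVert\theta\rVert_2\le B$ | $BR/\sqrt d$ |
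| (ii) | $x\in\mathbb Z^d$, $\lVert x\rVert_1\le s$ | $\mathbb R^d$ | $s$ |
| (iii) | $x\in\{0,1\}^d$, at most $s\le d$ ones | $\mathbb R^d$ | $s$ |

**Theorem 4 (minimax rates).** *Let $n\ge d\ge3$ and $\kappa=d\log(2+\min\{K,n/d\})$. In each of the three settings, up to universal constants:*

1. *the minimax excess risk is $\kappa/n$;*
2. *the supremum of $\mathbb EL$ over designs and $\theta^*$ is $\kappa$.*

*The lower bound in part 1 holds already for well-specified data.*

The upper bounds follow from Theorems 1–3, and the lower bounds are proved in the appendix. Misspecification thus costs only a constant factor in these settings. For unrestricted binary covariates and $n\ge d^2$, the rate is $d\log d/n$, so the classical order $d/n$ cannot hold uniformly.

## 4 CONCLUSION

We have shown that a Shtarkov sum localized in Hellinger distance controls misspecified prediction and likelihood ratios in log-linear models. Bounding it independently of $n$ gives the minimax rate of logistic regression, under a norm bound or for integer features.

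The method has two limitations. It sums over label sequences and is not computationally efficient, and its excess risk bound holds in expectation. When $BR<\sqrt d$, our $O(d/n)$ upper bound remains valid, but we do not characterize the rate for small $n$. Efficient and high-probability versions are natural next questions.

## Appendix A: Proofs

In Sections A.1–A.4 the covariates are fixed. Write $\phi_i=\phi(x_i,Y_i)$ and $S=\sum_i\phi_i$. For a product law $p$, let $C_p=\mathrm{Cov}_p(S)$ and $V_p=I+C_p$. We use the elementary inequality
$$b\le2a+2(\sqrt a-\sqrt b)^2\qquad(a,b\ge0).\tag{2}$$

### A.1 Comparing determinants

**Lemma 1.** *If the range of each $\phi_i$ has Euclidean diameter at most $\rho$, where $\rho\ge1$, then*
$$\sqrt{\det V_q}\le(8\rho)^d\,e^{H^2(p,q)/16}\sqrt{\det V_p}.$$

*Proof.* Put $r=H^2(p,q)$. Bound each covariance under $q$ by the second moment about the mean under $p$, and apply (2). This gives $C_q\preceq2C_p+T$, with $T\succeq0$ and $\operatorname{tr}T\le4\rho^2r$.

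For $A,T\succeq0$, we have $\det(I+A+T)\le\det(I+A)\det(I+T)$. The AM–GM inequality therefore gives
$$\det V_q\le2^d\det V_p\,(1+4\rho^2r/d)^d.$$
Finally, $1+4\rho^2r/d\le32\rho^2e^{r/(8d)}$. $\square$

### A.2 Proof of Theorem 2(a)

Rescale so that $R=1$, and enlarge $\Theta$ to the closed ball of radius $B$. Let $\theta_0$ minimize $H(\theta,q)$ over the ball. Then $r(\theta):=H^2(\theta,\theta_0)\le4H^2(\theta,q)$, so
$$Z(q)\le\sum_y\sup_\theta p_\theta(y)e^{-r(\theta)/8}.$$

**Step 1: Gaussian smoothing.** We use Gaussian perturbations, as in Kakade and Ng (2004). Let $v\sim\mathcal N(0,V_\theta^{-1})$, with density $g_\theta$, and put $\bar\phi_i=\phi_i-\mathbb E_\theta\phi_i$. Since $v$ is centered, Jensen's inequality gives
$$\begin{aligned}
\mathbb E_v\log\frac{p_\theta(y)}{p_{\theta+v}(y)}
&=\sum_i\mathbb E_v\log\mathbb E_\theta e^{v\cdot\bar\phi_i}
\le\sum_i\log\mathbb E_\theta e^{\bar\phi_i^\top V_\theta^{-1}\bar\phi_i/2}\\
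&\le\operatorname{tr}(V_\theta^{-1}C_\theta)\le d.
\end{aligned}$$
Here we used $\|\bar\phi_i\|_2\le1$ and $e^{u/2}\le1+u$ on $[0,1]$. By Jensen's inequality again, $p_\theta(y)\le e^d\int p_{\theta+v}(y)g_\theta(v)\,dv$. Substitute $w=\theta+v-\theta_0$ and sum over $y$:
$$Z(q)\le e^d\int\sup_\theta\big[g_\theta(\theta_0+w-\theta)\,e^{-r(\theta)/8}\big]\,dw.\tag{3}$$

**Step 2: a truncated quadratic form.** Let $\Delta_i$ be the difference of two independent copies of $\phi_i$ under $p_{\theta_0}$, and set
$$G(w)=\sum_i\mathbb E\min\{1,(w\cdot\Delta_i)^2\}.$$
Let $a,a'$ be the values of $\sqrt{p_\theta/p_{\theta_0}}$ at the two labels that define $\Delta_i$. Then $a/a'=e^{z/2}$, where $z=(\theta-\theta_0)\cdot\Delta_i$. Minimizing over pairs with this ratio gives
$$(a-1)^2+(a'-1)^2\ge1-\frac1{\cosh(z/2)}\ge\frac{z^2}{8+z^2}\ge\frac{\min\{1,z^2\}}9.$$
The expectations of the left side sum to $4r(\theta)$. Thus $G(\theta-\theta_0)\le36r(\theta)$.

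Next apply (2) to the laws of a pair of labels under $\theta$ and $\theta_0$. Their squared Hellinger distance is at most twice that for one label, so
$$G(v)\le4v^\top C_\theta v+8r(\theta).$$
Since $G(w)\le2G(\theta-\theta_0)+2G(v)$, we obtain
$$G(w)\le88r(\theta)+8v^\top C_\theta v.\tag{4}$$

Put $\sigma^2=2+4B^2/d$ and $\alpha=1/2816$. From $\|w\|_2^2\le8B^2+2\|v\|_2^2$ and (4),
$$\frac{\|w\|_2^2}{2\sigma^2}+2\alpha G(w)\le d+\frac12v^\top V_\theta v+\frac{r(\theta)}{16}.$$
Lemma 1 gives $\sqrt{\det V_\theta}\le8^de^{r(\theta)/16}\sqrt{\det V_{\theta_0}}$. Inserting both estimates in (3) yields
$$Z(q)\le(8e^2)^d\sqrt{\det V_{\theta_0}}\,(2\pi)^{-d/2}\int e^{-\|w\|_2^2/(2\sigma^2)-2\alpha G(w)}\,dw.\tag{5}$$

**Step 3: the integral.** Let $\xi_i$ be independent, with $\xi_i$ a copy of $\Delta_i$ with probability $\alpha$ and zero otherwise. We have $e^{-2\alpha u}\le1-\alpha u$ on $[0,1]$, and $\min\{1,z^2\}\ge1-e^{-z^2/(2\sigma^2)}$. Therefore
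$$e^{-2\alpha G(w)}\le\mathbb E\exp\Big(-\frac1{2\sigma^2}\sum_i(w\cdot\xi_i)^2\Big).$$
The integral in (5) is thus at most $(2\pi\sigma^2)^{d/2}\,\mathbb E\det(I+\sum_i\xi_i\xi_i^\top)^{-1/2}$.

Let $C_i=\mathrm{Cov}_{\theta_0}(\phi_i)$, so that $\mathbb E\xi_i\xi_i^\top=2\alpha C_i$. For fixed $A\succeq I$, we have $\xi_i^\top A^{-1}\xi_i\le1$. The inequality $(1+u)^{-1/2}\le1-u/4$ on $[0,1]$ then gives
$$\mathbb E\det(A+\xi_i\xi_i^\top)^{-1/2}\le(\det A)^{-1/2}e^{-\alpha\operatorname{tr}(A^{-1}C_i)/2}\le\det(A+\alpha C_i)^{-1/2}.$$
Replacing the summands one at a time,
$$\mathbb E\det\Big(I+\sum_i\xi_i\xi_i^\top\Big)^{-1/2}\le\det(I+\alpha C_{\theta_0})^{-1/2}\le\alpha^{-d/2}(\det V_{\theta_0})^{-1/2}.$$
The determinants cancel in (5), leaving
$$Z(q)\le(8e^2\sigma/\sqrt\alpha)^d\le\big(6300(1+B/\sqrt d)\big)^d.\qquad\square$$

### A.3 Proof of Theorem 2(b)

The law of the labels given $S$ does not depend on $\theta$. Hence
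$$Z(q)=\sum_{z\in\mathbb Z^d}\sup_\theta p_\theta(S=z)\,e^{-H^2(\theta,q)/2}.\tag{6}$$

**Step 1: anti-concentration.** We use the Fourier method for concentration functions (see Halász, 1977) to show that every product law $p$ satisfies
$$\max_zp(S=z)\le(s\sqrt{2\pi e})^d(\det V_p)^{-1/2}.\tag{7}$$

Let $\Delta_i$ be the difference of two independent copies of $\phi_i$ under $p$, and put $J(t)=\sum_i\mathbb E\sin^2(t\cdot\Delta_i/2)$. The characteristic function of $\phi_i$ has squared modulus $1-2\mathbb E\sin^2(t\cdot\Delta_i/2)$. Fourier inversion gives
$$p(S=z)\le(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{-J(t)}dt.$$

Divide the domain into $(2s)^d$ cubes of side $\pi/s$. In one cube, let $t_0$ minimize $J$, and write $v=t-t_0$. Then $J(v)\le2J(t)+2J(t_0)\le4J(t)$. Also $|v\cdot\Delta_i|\le\pi$, so $J(v)\ge2v^\top C_pv/\pi^2$. As $\|v\|_2^2\le d\pi^2$,
$$J(t)\ge\frac{v^\top V_pv}{2\pi^2}-\frac d2.$$
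Each cube contributes at most $e^{d/2}(2\pi^3)^{d/2}(\det V_p)^{-1/2}$ to the integral. This proves (7).

**Step 2: exponential moments.** Write $p=p_\theta$, $r=H^2(p,q)$ and $\mu=\mathbb E_qS$. Let $\|u\|_\infty\le1/(20s)$. For one index $i$, set $f=u\cdot(\phi_i-\mathbb E_q\phi_i)$ and $g=e^f-1$. Then $|f|\le1/20$, $|g|\le1/16$, $g\le f+f^2$ and $g^2\le1.1f^2$. It follows that
$$\begin{aligned}
\mathbb E_pg&=\mathbb E_qg+\sum_y(\sqrt{p_i}-\sqrt{q_i})^2g+2\sum_y(\sqrt{p_i}-\sqrt{q_i})\sqrt{q_i}\,g\\
&\le\mathbb E_qf^2+\tfrac14h^2(p_i,q_i)+16\,\mathbb E_qg^2\\
&\le\tfrac14h^2(p_i,q_i)+20\,\mathbb E_qf^2.
\end{aligned}$$
Using $\mathbb E_pe^f\le e^{\mathbb E_pg}$ and multiplying over $i$,
$$\mathbb E_pe^{u\cdot(S-\mu)}\le\exp(r/4+20u^\top C_qu).$$

At each covariate, $p_{\theta+u}\ge e^{-1/20}p_\theta$, so $V_\theta\preceq e^{1/20}V_{\theta+u}$. Together with (7) and Lemma 1, this gives
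$$p_{\theta+u}(S=z)\le(34s^2)^de^{r/16}(\det V_q)^{-1/2}.$$
Now use the identity $p_\theta(S=z)=p_{\theta+u}(S=z)\,e^{-u\cdot(z-\mu)}\,\mathbb E_pe^{u\cdot(S-\mu)}$. We obtain
$$p_\theta(S=z)e^{-r/2}\le\frac{(34s^2)^d}{\sqrt{\det V_q}}\exp\big(-u\cdot(z-\mu)+20u^\top C_qu\big).\tag{8}$$
The right side does not depend on $\theta$.

**Step 3: summing over the lattice.** For each $z$, choose $u$ to maximize $u\cdot(z-\mu)-20u^\top C_qu$ over $\|u\|_\infty\le1/(20s)$. Put $a=40C_qu$ and $b=z-\mu-a$. First-order optimality gives $u\cdot b=\|b\|_1/(20s)$. With $\|a\|_*^2=a^\top V_q^{-1}a$, the maximum equals
$$\frac{\|b\|_1}{20s}+20u^\top C_qu\ \ge\ \frac{\|b\|_1}{20s}+\frac{\|a\|_*^2}{80}.$$

Round $b$ toward zero to get $b'\in\mathbb Z^d$, and set $z'=z-b'$. Then $\|b'\|_1\le\|b\|_1$ and $\|z'-\mu\|_*^2\le2\|a\|_*^2+2d$. The map $z\mapsto(b',z')$ is injective. By (6) and (8),
$$Z(q)\le\frac{(34s^2)^de^{d/80}}{\sqrt{\det V_q}}\ \sum_{b'\in\mathbb Z^d}e^{-\|b'\|_1/(20s)}\sum_{z'\in\mathbb Z^d}e^{-\|z'-\mu\|_*^2/160}.$$

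The first sum is at most $(41s)^d$. For the second, the Cholesky decomposition gives
$$\|z'-\mu\|_*^2=\sum_j(z'_j-c_j)^2/\delta_j,$$
where $c_j$ depends only on earlier coordinates, $\delta_j\ge1$, and $\prod_j\delta_j=\det V_q$. Sum over the coordinates from last to first. Each contributes at most $1+\sqrt{160\pi\delta_j}\le24\sqrt{\delta_j}$. Thus
$$Z(q)\le(34\cdot41\cdot24\,e^{1/80}s^3)^d\le(33s)^{3d}.\qquad\square$$

### A.4 Proof of Theorem 2(c)

Let $\zeta_i$ be independent standard logistic variables. Then $p_\theta(y)$ is the probability that $\theta\cdot x_i+\zeta_i$ has sign $2y_i-1$ for every $i$. For any choice of one parameter $\theta_y$ per sequence, $\sum_yp_{\theta_y}(y)$ is therefore at most the expected number of cells cut out by at most $n$ affine hyperplanes in $\mathbb R^d$. This number is at most $\sum_{j\le d}\binom nj\le(en/d)^d$. $\square$

### A.5 Lower bounds in Theorem 4

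**The bounded case.** Suppose that $\min\{K,n/d\}$ is at most a universal constant, so that $\kappa=O(d)$. Use the coordinate vectors as covariates, multiplied by $R$ in setting (i). All logits in $[-1,1]$ are then available.

For part 1, take the uniform law on these covariates and logits $\pm\frac14\sqrt{d/n}$. Changing one sign changes the law of the sample by at most $1/32$ in KL divergence. Assouad's lemma and Pinsker's inequality give excess risk $\Omega(d/n)$.

For part 2, use each covariate once, pad the design with zeros, and take $\theta^*=0$. Choosing logits $\pm1$ to match the labels shows that $L\ge d\log(2e/(1+e))$.

From now on, $\min\{K,n/d\}$ exceeds a large constant.

**The construction.** We use $b$ blocks of three coordinates, with $d/12\le b\le d$, and an integer $M\le n/d$. For $j\le M$, the covariate $x_{c,j}$ equals $(1,j,j^2)$ in block $c$ and zero elsewhere. Put $\tau=\log(M^2-1)\le M$. For an index $j_c\le M$, the block parameter
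$$\tau\,(1-2j_c^2,\ 4j_c,\ -2)\tag{9}$$
has norm at most $5M^3$. It gives $x_{c,j}$ the logit $\tau(1-2(j-j_c)^2)$. The label $1$ thus has probability $1-M^{-2}$ at $j=j_c$, and at most $M^{-2}$ elsewhere in the block.

In settings (i) and (ii), take $b=\lfloor d/3\rfloor$. The construction fits setting (ii) if $3M^2\le s$. Since $\|x_{c,j}\|_2\le2M^2$, it fits setting (i) after rescaling if $10M^5\le K$.

For setting (iii), we use the alternating-sum idea from coin weighing (Lindström, 1965). Let $k$ be the largest integer with $3\cdot8^k\le s$. Index coordinates by the subsets $T\subseteq\{1,\dots,3k\}$ of size at most $k$. Their number $D$ satisfies $D\le8^k$ and $D\le2\binom{3k}k$.

For each $k$-set $c$ and each integer $1\le a\le2^{k-1}$, choose a family $\mathcal F_{c,a}$ of $a$ subsets of $c$ of even size. Define
$$v_{c,a}(T)=\mathbf 1\{T\cap c\in\mathcal F_{c,a}\},\qquad\lambda_c(v)=\sum_{T\subseteq c}(-1)^{|T|}v(T).$$
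Then $\lambda_c(v_{c,a})=a$. For $c'\ne c$, toggling an element of $c'\setminus c$ cancels the terms in pairs, so $\lambda_{c'}(v_{c,a})=0$.

If $M^2\le2^{k-1}$, a single linear map therefore sends each binary vector $(v_{c,1},v_{c,j},v_{c,j^2})$ to $x_{c,j}$. Its transpose transfers every parameter, preserving the logits. These binary vectors have length $3D\le s$. Using $\lfloor d/(3D)\rfloor$ disjoint copies gives $b\ge d/12$ blocks.

In each setting, take the largest permitted $M$. It exceeds any prescribed constant, and $b\log M=\Omega(\kappa)$.

**Part 1.** Give each $x_{c,j}$ probability $1/(2n)$, and put the remaining mass at zero. Draw the indices $j_c$ independently and uniformly, and generate labels from (9).

Fix a block. Let $U$ be the set of its indices absent from the training covariates, and let $N$ be the number of training points in it. Call the block *good* if $|U|\ge M/4$ and $N\le M^2/2$. Since $\mathbb E|U|\ge M/2$ and $\Pr(N>M^2/2)\le1/M$,
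$$\mathbb E\big[|U|\,\mathbf 1_{\rm good}\big]\ge M/2-M/4-1\ge M/8.$$

Condition on training covariates for which the block is good. Condition also on the indices and labels outside the block, and on any randomness of the predictor. For each $j_c\in U$, all training labels in the block are zero with probability at least $1-N/M^2\ge1/2$. On this event, the predicted probabilities $\pi_j$ of label $1$ do not depend on $j_c$.

Fix $j\in U$, and sum the KL loss at $x_{c,j}$ over $j_c\in U$. There are two cases.

- If $\pi_j\le M^{-1/2}$, the term $j_c=j$ is at least $\frac12(1-M^{-2})\log M-\log2$.
- Otherwise, each of the other $|U|-1$ terms is at least $(\sqrt{\pi_j}-1/M)^2\ge1/(4\sqrt M)$.

For large $M$, the sum is at least $\frac14\log M$ in both cases. Summing over $j\in U$ and over the blocks, the average excess risk is at least
$$b\cdot\frac1{2n}\cdot\frac1M\cdot\frac12\cdot\frac M8\cdot\frac{\log M}4=\frac{b\log M}{128\,n}=\Omega(\kappa/n).$$

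**Part 2.** Use each $x_{c,j}$ once and pad the design with zeros. Let $\theta^*$ equal $(-\log(M-1),0,0)$ in every block, so that each $x_{c,j}$ has label $1$ with probability $1/M$.

With probability at least $1/e$, a given block contains exactly one label $1$. Its likelihood under $\theta^*$ is then at most $1/M$. Under (9), with $j_c$ the index of that label, its likelihood is at least $(1-M^{-2})^M\ge1/2$. Making this replacement in all such blocks gives a permitted parameter. Hence
$$\mathbb EL\ge\frac be\log\frac M2=\Omega(\kappa).\qquad\square$$
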